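\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Merging Calibrated Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
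A \emph{common refinement} of several calibrated predictors is a calibrated predictor that has the correct mean on every level set of each of them. Garg, Kim and Reingold showed that refinements can only improve fair selection rules. Their procedure for merging predictors has a cost that grows exponentially in the number $k$ of predictors. We determine how this cost must grow.

First, we give a polynomial-time algorithm whose output is $\eps$-close to an \emph{exact} common refinement. Approximate multicalibration does not imply this guarantee, even with exponentially small error. As a consequence, monotone single-index models can be learned in polynomial time under any distribution, with no Lipschitz, margin or norm assumption. For two-valued predictors and small constant $\eps$, this guarantee takes $\widetilde\Theta(k)$ labels.

Second, if the distribution of individuals is known and calibration error $\eps$ is allowed, the dependence on $k$ disappears. For every $k\ge2$, $\Theta(\eps^{-5/2})$ labels are necessary and sufficient, and every refinement condition can be met exactly.
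\end{abstract}

\section{Introduction}

A lender often has many sources of information about an applicant. It may hold scores from several bureaus, its own earlier models, and published repayment rates for many subpopulations. Each source is a calibrated predictor, and each knows something that the others miss. The lender would like one score that retains all of them.

Garg, Kim and Reingold~\cite{gkr} argued that this task is central to fairness. Following~\cite{degroot}, they call a calibrated predictor $\rho$ a \emph{refinement} of $q$ if $\E[\rho\mid q]=q$. They proved that refining on each group weakly improves the best attainable utility, disparity and impact. To produce refinements they proposed \texttt{merge}, which intersects the level sets of its inputs and estimates the outcome rate in each cell. With enough data, the result is close to an exact common refinement. However, $k$ two-valued inputs can create $2^k$ cells.

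Multicalibration~\cite{hkrr} and calibrated multiaccuracy~\cite{lossoi} avoid this growth by satisfying each defining equation up to a small error. We will see that this is a much weaker guarantee: a predictor can nearly satisfy every equation and be far from every solution. These methods also make no use of the fact that the inputs are already calibrated. So two questions remain. Can the guarantee of \texttt{merge} be obtained efficiently? And how many new outcomes must be observed in order to merge?

\paragraph{Our contributions.}
We answer both questions. Let $d$ be the total number of level sets of the inputs, so $d=2k$ for two-valued inputs.
\begin{itemize}
\item In Section~\ref{sec:poly}, we show how to merge in polynomial time. From labeled examples alone, in time $\poly(d,1/\eps)$, we find a predictor within average distance $\eps$ of one that is \emph{exactly} calibrated and \emph{exactly} refines every input (Theorem~\ref{thm:poly}). If time is unrestricted, $d\cdot\poly(1/\eps)$ labels suffice (Theorem~\ref{thm:linear}).
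\item The same algorithm recovers \emph{all} of the joint information in the inputs whenever the true risk is a monotone function of an additive score (Corollary~\ref{cor:sim}). The function and the weights are arbitrary and unknown. This removes the Lipschitz and norm assumptions from the efficient learning of single-index models~\cite{isotron,kkks}, in exchange for polynomial dependence on the dimension and bit length of the features.
\item In Section~\ref{sec:labels}, we show that \emph{any number} of predictors can be merged with $O(\eps^{-5/2})$ labels when the distribution of individuals is known (Theorem~\ref{thm:labels}). The output has calibration error $\eps$ and meets every refinement condition exactly. For two-valued inputs, the best earlier bound that we know is $\widetilde O(\eps^{-3}+\eps^{-2}\log k)$, with approximate refinement and no knowledge of the distribution~\cite{gt}. Our theorem holds for any convex constraint that the true risk is known to satisfy.
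\item In Section~\ref{sec:lower}, we prove lower bounds for both guarantees. Two inputs already require $\Omega(\eps^{-5/2})$ labels for the second (Theorem~\ref{thm:lowereps}). The first requires $\Omega(k/\log k)$ labels, even when the distribution of individuals is known (Theorem~\ref{thm:lowerk}).
\end{itemize}

\subsection{Why exact refinements?}

\paragraph{What approximation can hide.}
Refinement conditions are linear. An exact refinement therefore has no bias against any linear combination of level sets, however large its coefficients. This forces it to know things that no single input knows. For example, if repayment is a weighted vote of the inputs, the only exact common refinement is the perfect predictor. An approximate solution faces no such pressure, because large coefficients magnify its errors. In Proposition~\ref{prop:almost}, the constant $1/2$ has bias $2^{-\Omega(k)}$ on every level set, while the only exact common refinement predicts every outcome correctly.

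\paragraph{Balanced sets.}
Our remedy is a condition that ignores the size of the coefficients. Call a set of individuals $S$ \emph{balanced} at the score $v$ if, for a small $\kappa$ and every additive score $c$,
\[
\big|\E_S[(y-v)\,c(x)]\big|\le\kappa\cdot\E_S|c(x)|.
\]
We show that the constant $v$ on a balanced set can be repaired into an exact solution by a small change. We also show that almost all of the population can be efficiently divided into balanced sets.

\paragraph{What labels are for.}
Whether $\E[\rho\mid q]=q$ holds does not depend on the outcomes. So the refinement conditions define a convex set of predictors that can be described without labels, and this set contains the true risk. Labels are needed only to find a calibrated point in the set. We show that the cost of doing so does not depend on the set.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:know} describes what refinements guarantee. Sections~\ref{sec:poly} and~\ref{sec:labels} give the two merge procedures and can be read independently. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:disc} discusses limitations and open questions.

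\subsection{Related Works}

Several recent works combine calibrated predictors with no labels. Tang and Zhang~\cite{tz1,tz2} study the calibrated predictors that can be deduced from the inputs. Guo, Li and Mu~\cite{glm} study robustly optimal decisions. Kong, Song, Wang and Wu~\cite{kong} improve a predictor by projecting it onto the set compatible with a calibrated reference, which is the kind of convex set that we use. Our lower bounds show that neither of our guarantees can be reached without labels. In the online setting, Foster and Hart~\cite{calibeat} combine forecasters through the product of their level sets.

For calibrated multiaccuracy from $n$ labeled examples, Gibbs and Tibshirani~\cite{gt} prove an error lower bound of order $n^{-2/5}$. Their upper bound is $\widetilde O(n^{-1/3})$ plus a term for the complexity of the class. Our Theorem~\ref{thm:lowereps} adapts their idea that multiaccuracy forces many distinct scores. The first stage of our procedure in Section~\ref{sec:labels} is a form of defensive forecasting, or forecast hedging~\cite{vts,hedging}, in which each forecast is an entire predictor. Its tests are continuous versions of the threshold tests in~\cite{okk}. Distance to an exact solution was proposed as a measure of calibration in~\cite{bghn}. For multicalibration, \cite{derhake} study such distances and whether they can be audited. Our concern is how to learn a predictor at small distance.

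The loop in Section~\ref{sec:poly} is the boosting loop of~\cite{hkrr}. It uses outlier removal, which was introduced for noisy halfspaces in~\cite{bfkv}, sharpened in~\cite{dv}, and applied repeatedly to handle Massart noise in~\cite{dgt}. The link between calibrated multiaccuracy and single-index models is from~\cite{lossoi,ggks}. Those results, like~\cite{isotron,kkks}, have errors that scale with the size of the weights. We know of no earlier polynomial-time, distribution-free learner that estimates the risk for an arbitrary monotone link.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
An individual $x$ from a finite set $\X$ and an outcome $y\in\{0,1\}$ are drawn from a joint distribution. Every $x$ has positive probability, and $p^*(x)=\Pr[y=1\mid x]$. A \emph{label} is one independent draw of $(x,y)$. We write $\E_S$ for expectation conditioned on $x\in S$, $\hE$ for an empirical average, and $\|\cdot\|$ for the Euclidean norm. Throughout, $\eps,\delta\in(0,1/2)$.

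\paragraph{Predictors.}
A predictor $\rho$ gives each individual a score in a finite subset of $[0,1]$. The score may be random, with randomness independent of $y$ given $x$. Its mean is $\bar\rho(x)=\E[\rho\mid x]$. The calibration error of $\rho$, and the refinement distance~\cite{gkr} from a deterministic predictor $q$, are
\[
\ECE(\rho)=\sum_v\big|\E[(y-v)\one\{\rho=v\}]\big|,
\qquad
D_R(q;\rho)=\sum_u\big|\E[(\rho-u)\one\{q=u\}]\big|.
\]
We call $\rho$ \emph{calibrated} if $\ECE(\rho)=0$. Note that $D_R(q;\rho)$ is a convex function of $\bar\rho$, and that $D_R(q;p^*)=\ECE(q)$.

\paragraph{Inputs and additive scores.}
The \emph{inputs} are deterministic calibrated predictors $q_1,\dots,q_k$. Let $\chi(x)\in\{0,1\}^d$ list the indicators of all their level sets. The space of \emph{additive scores} is
\[
V=\{x\mapsto\ip{w}{\chi(x)}:w\in\R^d\}.
\]
It consists of all sums $\sum_i c_i(q_i(x))$ and contains the constants. We also use $V$ for the span of a general feature map $\chi$.

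\begin{definition}[Exactness]
A predictor $\rho^*$ is \emph{exact} for $V$ if it is calibrated and $\E[(p^*-\rho^*)c]=0$ for all $c\in V$. A predictor $\rho$ is \emph{$\eps$-close to exact} if $\E|\rho-\rho^*|\le\eps$ for some exact $\rho^*$.
\end{definition}

Since the inputs are calibrated, the exact predictors are precisely their common refinements. The predictor $p^*$ is always exact. A predictor that is exact on each part of a partition of $\X$ is exact on $\X$.

\paragraph{Standard tools.}
For a class of sets of VC dimension $D$, or of $[-1,1]$-valued functions of pseudo-dimension $D$, $O((D+\log(1/\delta))/\zeta^2)$ samples estimate all expectations within $\zeta$ with probability $1-\delta$~\cite{ab}. The same holds after multiplying the class by a fixed $[-1,1]$-valued function. The next fact combines the regret bound of Hedge~\cite{fs} with Azuma's inequality.

\begin{fact}\label{fact:hedge}
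In each round $t\le T$, let Hedge choose a distribution $\lambda_t$ on $N$ tests and then receive a random gain vector in $[-1,1]^N$. Let $G_t$ be the expectation of this vector given everything that precedes its draw. If $T\ge C\log(N/\delta)/\zeta^2$ for an absolute constant $C$, then with probability $1-\delta$,
\[
\max_j\frac1T\sum_tG_t(j)\le\frac1T\sum_t\ip{\lambda_t}{G_t}+\zeta .
\]
\end{fact}

\section{What a refinement knows}\label{sec:know}

We first record why a lender can use a merged predictor in place of any input. This is an approximate form of Blackwell's simulation argument~\cite{blackwell}.

\begin{proposition}\label{prop:select}
Let $q$ be calibrated, and let $f(q)\in[0,1]$ be a selection probability. Put $f'(v)=\E[f(q)\mid\rho=v]$. Then
\[
\E[f'(\rho)]=\E[f(q)],\qquad \big|\E[yf'(\rho)]-\E[yf(q)]\big|\le\ECE(\rho)+D_R(q;\rho).
\]
\end{proposition}
\begin{proof}
The equality is immediate. Next, $\E[yf'(\rho)]$ is within $\ECE(\rho)$ of $\E[\rho f'(\rho)]=\E[\rho f(q)]$. The latter is within $D_R(q;\rho)$ of $\E[qf(q)]=\E[yf(q)]$.
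\end{proof}

Within a group, the utility, impact, selection rate, true positive rate and false positive rate are linear in these two quantities. So by merging separately on disjoint groups, a lender can approximately reproduce any fair selection rule based on any input.

Exact refinements can know far more than any one input. The argument for this goes back to Chow's theorem on halfspaces~\cite{chow}; see also~\cite{isotron,ggks}.

\begin{lemma}\label{lem:unique}
If $p^*=\varphi(h)$ for some $h\in V$ and some nondecreasing $\varphi$, then $p^*$ is the only exact predictor.
\end{lemma}
\begin{proof}
If $p^*(x)<v<p^*(x')$, then $h(x)<h(x')$. As $\X$ is finite, there is a number $\psi(v)$ such that $h<\psi(v)$ wherever $p^*<v$, and $h>\psi(v)$ wherever $p^*>v$. An exact $\rho^*$ satisfies
\[
\E\big[(p^*-\rho^*)(h-\psi(\rho^*))\big]=0 .
\]
The integrand is positive whenever $\rho^*\ne p^*$, and zero otherwise.
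\end{proof}

For instance, suppose the inputs take values in $(0,1)$ and are independent given $y$. By Bayes' rule, $\E[y\mid q_1,\dots,q_k]$ is then a logistic function of an additive score. Linear pools and weighted votes also have the form in the lemma.

\paragraph{The doubling gadget.}
For $L\ge1$, take $4(L+1)$ individuals, each with an integer \emph{charge} $\xi(x)$. For each $l=0,\dots,L$, two individuals have charge $2^l$ and two have charge $-2^l$. Call a set \emph{neutral} if it is a pair with charges $2^l,-2^l$ or a triple with charges $2^l,2^l,-2^{l+1}$.

A vector that sums to zero on every neutral set is a multiple of $\xi$. Indeed, the pairs force it to equal $\pm e_l$ on the charges $\pm2^l$, and the triples force $e_{l+1}=2e_l$. So the indicators of neutral sets span
\[
\xi^\perp=\Big\{h:\sum_x\xi(x)h(x)=0\Big\},
\]
which contains the constants. Fix $4L+3$ neutral sets that form a basis. Each basis set $S$ gives a calibrated input $q_S=\E[y\mid\one_S]$. If each $q_S$ takes two distinct values, then $V=\xi^\perp$.

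\begin{proposition}\label{prop:almost}
There are $k=4L+3$ two-valued inputs such that $|\E[(y-\frac12)\one_S]|\le2^{-L}$ for every level set $S$ of every input, while the only common refinement equals $y$.
\end{proposition}
\begin{proof}
Give $x$ probability $|\xi(x)|/Z$, where $Z=\sum_x|\xi(x)|\ge2^L$. Fix $x_0$ with charge $-1$. Let $y=1$ at $x_0$ and at the positive charges, and $y=0$ elsewhere. For any set $S$ of total charge zero,
\[
\E[(y-\tfrac12)\one_S]=\one\{x_0\in S\}/Z .
\]
This applies to each basis set and to its complement. It proves the bound and shows that $q_S$ takes two values. Now put $h(x_0)=Z-1$ and $h=\mathrm{sign}(\xi)$ elsewhere. Then $h\in\xi^\perp$ and $y=\one\{h>0\}$, so Lemma~\ref{lem:unique} applies.
\end{proof}

Thus a multicalibration algorithm run to any inverse-polynomial accuracy may stop at the constant $1/2$.

\section{Merging in polynomial time}\label{sec:poly}

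We state the result for general integer features. Merging is the case $B=1$.

\begin{theorem}\label{thm:poly}
Let $\chi:\X\to\{-B,\dots,B\}^d$ have a span $V$ that contains the constants. There is an algorithm that uses only random examples $(\chi(x),y)$ and runs in time $\poly(d,\log B,1/\eps,\log(1/\delta))$. With probability $1-\delta$, it outputs a deterministic predictor $\rho$ that is $\eps$-close to exact and has $\ECE(\rho)\le\eps$.
\end{theorem}

The algorithm sees only $\chi(x)$. We may therefore identify individuals with the same features, so that $p^*=\E[y\mid\chi]$. Appending a constant feature and applying Lemma~\ref{lem:unique} gives the following.

\begin{corollary}\label{cor:sim}
Let $\chi$ have any distribution on $\{-B,\dots,B\}^d$. Suppose $\E[y\mid\chi]=\varphi(\ip{w}{\chi})$ for an unknown $w\in\R^d$ and an unknown nondecreasing $\varphi$. In time $\poly(d,\log B,1/\eps,\log(1/\delta))$, one can find $\rho$ such that $\E|\rho-\varphi(\ip w\chi)|\le\eps$ with probability $1-\delta$.
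\end{corollary}

\subsection{Repairing a balanced set}

\begin{definition}[Balance]
A set $S\subseteq\X$ is \emph{$\kappa$-balanced at $v$} if $|\E_S[(p^*-v)c]|\le\kappa\,\E_S|c|$ for all $c\in V$.
\end{definition}

Balance lets us meet the linear conditions by a small change in every score. That change may destroy calibration. We restore it by using just two scores and letting a little of $p^*$ influence the choice between them.

\begin{lemma}\label{lem:repair}
Let $0<\omega\le1/2$ and $\kappa=\omega^2/2$. If $S$ is $\kappa$-balanced at $v$, then some $\rho^*$ is exact on $S$ and satisfies $\E_S|\rho^*-v|\le3\sqrt\omega$.
\end{lemma}
\begin{proof}
The functional $c\mapsto\E_S[(p^*-v)c]$ has norm at most $\kappa$ on $V$, viewed as a subspace of $L^1(S)$. By the Hahn--Banach theorem, it equals $c\mapsto\E_S[ec]$ for a function $e$ with $|e|\le\kappa$. Put $f=v+e$ and $m=\E_S[p^*]$. Then
\[
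\E_S[(p^*-f)c]=0\quad\text{for all }c\in V.
\]
Taking $c=1$ gives $|m-v|\le\kappa$, and hence $|f-m|\le\omega^2$.

If $\Var_S(p^*)<4\omega$, take $\rho^*=p^*$. Its average distance from $v$ is at most $2\sqrt\omega+\kappa\le3\sqrt\omega$.

Otherwise $m(1-m)\ge\Var_S(p^*)\ge4\omega$, so $m\pm\omega\in[0,1]$. For $0\le\theta\le\omega/2$, define
\[
f_\theta=(1-\theta)f+\theta p^*,\qquad C(\theta)=\E_S[(p^*-m)(f_\theta-m)].
\]
We have $|f_\theta-m|\le\omega^2+\omega/2\le\omega$. Also $C(0)\le\omega^2$, while
\[
C(\omega/2)\ge(\omega/2)\Var_S(p^*)-\omega^2\ge\omega^2.
\]
Choose $\theta$ with $C(\theta)=\omega^2$. Let $\rho^*=m+\omega Z$, where $Z\in\{\pm1\}$ has conditional mean $(f_\theta(x)-m)/\omega$ given $x$.

The mean of $\rho^*$ is $f_\theta$, so $\E_S[(p^*-\rho^*)c]=(1-\theta)\E_S[(p^*-f)c]=0$ for all $c\in V$. In particular, $\E_S[p^*-\rho^*]=0$. Moreover,
\[
\E_S[(p^*-\rho^*)Z]=C(\theta)/\omega-\omega=0 .
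\]
The last two equalities show that $\rho^*$ is calibrated at both of its scores. Finally, $|\rho^*-v|\le\omega+\kappa\le3\sqrt\omega$.
\end{proof}

The algorithm never constructs $\rho^*$. It only has to find the balanced sets.

\subsection{Finding balanced sets}

Balance is hard to test when an additive score can be tiny on most of a set and huge on the rest. Outlier removal~\cite{bfkv,dv} finds a large subset on which this cannot happen. We include a proof of the form that we need.

\begin{lemma}\label{lem:outlier}
Given samples from a distribution $\nu$ on $\X$, in time $\poly(d,\log B,\log(1/\delta'))$ one can find a matrix $A$ and a set $H$, efficiently decidable from $\chi(x)$, such that with probability $1-\delta'$:
\begin{enumerate}
\item $\nu(H)\ge1/3$, and $\|A\chi\|\le1$ on $H$;
\item every $c\in V$ equals $\ip{w}{A\chi}$ on $H$ for some $w$ with $\|w\|\le\beta\,\E_\nu[\one_H|c|]$.
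\end{enumerate}
Here $\beta=O\big(d^2\log(4dB\log(1/\delta'))\big)$ does not depend on $\nu$.
\end{lemma}
\begin{proof}
Draw $N\ge4d$ samples and put $\Lambda=4d^2\ln(NdB^2)$. Let $M=\sum\chi\chi^\top$, summed over the samples that remain. While some remaining sample has leverage $\ell=\chi^\top M^+\chi>\Lambda/N$, delete it and update $M$.

The product of the nonzero eigenvalues of $M$ is a positive integer, because up to sign it is a coefficient of the characteristic polynomial. It is at most $(NdB^2)^d$. A deletion with $\ell=1$ lowers the rank. Any other deletion keeps the rank and multiplies this product by $1-\ell\le e^{-\Lambda/N}$. So the number of deletions is at most
\[
d+d\cdot(N/\Lambda)\,d\ln(NdB^2)\le N/2 .
\]
For the final $M$, let
\[
H=\{x:\chi\in\mathrm{range}(M),\ \chi^\top M^+\chi\le\Lambda/N\},\qquad A=\sqrt{N/\Lambda}\,(M^+)^{1/2}.
\]
Then $H$ contains all remaining samples, and $\|A\chi\|\le1$ on $H$. Given $c=\ip u\chi$, put $w=\sqrt{\Lambda/N}\,M^{1/2}u$. On $H$ we have $c=\ip{w}{A\chi}$, and so $|c|\le\|w\|$. Also
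\[
\|w\|^2=(\Lambda/N)\,u^\top Mu\le\Lambda\,\hE[\one_Hc^2].
\]

Assume $w\ne0$, since otherwise there is nothing to prove. The functions $\one_H$ and $\one_Hc^2/\|w\|^2$ take values in $[0,1]$. Their superlevel sets are intersections of at most three quadratic threshold sets in $\chi$, a class of VC dimension $O(d^2)$. Since $\Lambda$ is logarithmic in $N$, a polynomial $N$ makes all their empirical means accurate within $1/(2\Lambda)$. Then $\nu(H)\ge1/3$ and
\[
\|w\|^2\le2\Lambda\,\E_\nu[\one_Hc^2]\le2\Lambda\|w\|\,\E_\nu[\one_H|c|].
\]
Take $\beta=2\Lambda$.
\end{proof}

Set $\omega=(\eps/6)^2$, $\kappa=\omega^2/2$, $\eta=\kappa/(3\beta)$, $\gamma=\eps\eta/8$ and $\Delta=\eta\gamma/3$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1:} \texttt{balanced-merge}. Start with $g\equiv1/2$.
\begin{enumerate}
\item Let $\rho=\eta\lfloor g/\eta\rfloor$.
\item For each level set $R$ of $\rho$, repeat the following while the mass of $R$, estimated within $\gamma/2$, is at least $3\gamma/2$:
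\begin{itemize}
\item Apply Lemma~\ref{lem:outlier} to the distribution conditioned on $R$. Put $S=R\cap H$.
\item Estimate $u=\E[(y-g)\one_SA\chi]$ by $\hat u$, with $\|\hat u-u\|\le\Delta/4$.
\item If $\|\hat u\|\ge\Delta$, add $\one_S\ip{\hat u}{A\chi}$ to $g$, truncate $g$ to $[0,1]$, and return to Step 1.
\item Otherwise \emph{accept} $S$ and replace $R$ by $R\setminus S$.
\end{itemize}
\item Output $\rho$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use fresh samples for every estimate and every call to Lemma~\ref{lem:outlier}. Suppose for now that all of them succeed.

\emph{Running time.} Since $\|A\chi\|\le1$ on $S$, an update lowers $\E[(p^*-g)^2]$ by at least
\[
2\ip{\hat u}{u}-\|\hat u\|^2\ge\|\hat u\|^2-\|\hat u\|\Delta/2\ge\Delta^2/2 .
\]
So there are at most $2/\Delta^2$ updates. Each pass has at most $2/\eta$ level sets. Each level set is processed in $O(\log(1/\gamma))$ steps, because an accepted set removes at least a third of $R$. We sample from $R$ only when its mass is at least $\gamma$, so rejection sampling is efficient. The function $g$ is evaluated by replaying the stored updates, and polynomially many bits of precision suffice.

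There are $\poly(\beta/\eps)$ estimates and calls in total. As $\beta$ grows only like $\log\log(1/\delta')$, we can give each a failure probability $\delta'$ such that these sum to at most $\delta$ and $\log(1/\delta')$ is polynomial.

\emph{Correctness.} Let $S$ be accepted in the last pass, and let $v$ be the value of $\rho$ on $S$. Then $\Pr[S]\ge\gamma/3$, so $\|u\|\le2\Delta\le2\eta\Pr[S]$. Since $|g-v|\le\eta$ on $S$, we get $\|\E_S[(p^*-v)A\chi]\|\le3\eta$. By Lemma~\ref{lem:outlier}, every $c\in V$ satisfies
\[
|\E_S[(p^*-v)c]|\le3\eta\beta\,\E_R[\one_S|c|]\le\kappa\,\E_S|c| .
\]
So $S$ is $\kappa$-balanced at $v$. The individuals in no accepted set have mass at most $(2/\eta)\cdot2\gamma=\eps/2$. Define $\rho^*$ by Lemma~\ref{lem:repair} on each accepted set, and as $p^*$ elsewhere. Then $\rho^*$ is exact, and
\[
\E|\rho-\rho^*|\le3\sqrt\omega+\eps/2=\eps.
\]
Balance with $c=1$ also gives $\ECE(\rho)\le\kappa+\eps/2\le\eps$.
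\end{proof}

\subsection{Linearly many labels}

Without a limit on time, fewer labels give a stronger conclusion.

\begin{theorem}\label{thm:linear}
Let $V$ have dimension at most $d$ and contain the constants. From $(d+\log(1/\delta))\cdot\poly(1/\eps)$ labels, with probability $1-\delta$, one can find $\rho$ with $\E|\rho-\rho^*|\le\eps$ for a predictor $\rho^*$ satisfying
\[
\E[(p^*-v)\,c\,\one\{\rho^*=v\}]=0\quad\text{for all scores $v$ and all $c\in V$.}
\]
In particular, $\rho^*$ is exact.
\end{theorem}
\begin{proof}
Let $\clip$ denote truncation to $[-1,1]$. The class $\clip(V)$ has pseudo-dimension at most $d$. Put $\eta=\eps/4$ and $\Delta=\eps\eta/8$. Start from $g\equiv1/2$, and let $\rho=\eta\lfloor g/\eta\rfloor$. In each round, use fresh labels to estimate $\E[(y-g)\clip(c)\one\{\rho=v\}]$ within $\Delta/2$, for all $v$ and $c$. If some estimate is at least $\Delta$, add $(\Delta/2)\clip(c)\one\{\rho=v\}$ to $g$ and truncate to $[0,1]$. This lowers $\E[(p^*-g)^2]$ by at least $\Delta^2/4$, so there are $\poly(1/\eps)$ rounds. At the end,
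\begin{equation}\label{eq:clip}
\sum_v\sup_{c\in V}\E[a_v\,\clip(c)]\le(2/\eta)\cdot2\Delta+\eta\le\eps,
\qquad\text{where }a_v=(p^*-v)\one\{\rho=v\}.
\end{equation}

For each $v$, minimize $\E[(1-\pi)|a_v|]$ over functions $\pi:\X\to[0,1]$ with $\E[\pi a_vc]=0$ for all $c\in V$. The choice $\pi=0$ is feasible. By linear programming duality, the minimum equals
\[
\sup_{c\in V}\E\big[\min\{|a_v|,a_vc\}\big]\le\sup_{c\in V}\E[a_v\,\clip(c)] .
\]
On $\{\rho=v\}$, use the minimizer $\pi$ to set $\rho^*=v$ with probability $\pi(x)$, and $\rho^*=p^*(x)$ otherwise. The second case contributes nothing to the required equations, and the first contributes $\E[\pi a_vc]=0$. By~\eqref{eq:clip}, $\E|\rho-\rho^*|\le\eps$.
\end{proof}

\section{Merging from few labels}\label{sec:labels}

In this section the distribution of $x$ is known, and only outcomes are costly.

\begin{theorem}\label{thm:labels}
Let $\K\subseteq[0,1]^\X$ be any known closed convex set that contains $p^*$. From
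\[
O\big(\eps^{-5/2}+\eps^{-2}\log(1/\delta)\big)
\]
labels, one can find a predictor $\rho$ with $O(\eps^{-1/2})$ scores such that $\bar\rho\in\K$ and, with probability $1-\delta$, $\ECE(\rho)\le\eps$. The constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:labels}
With this many labels, any number of calibrated inputs can be merged into a predictor with $\ECE(\rho)\le\eps$ and $\E[\rho\mid q_i]=q_i$ for every $i$. If the inputs are only known to satisfy $\ECE(q_i)\le\alpha_i$, the same holds with $D_R(q_i;\rho)\le\alpha_i$.
\end{corollary}
\begin{proof}
Take $\K=\{f\in[0,1]^\X:D_R(q_i;f)\le\alpha_i\text{ for all }i\}$, with $\alpha_i=0$ in the first case.
\end{proof}

The procedure has two stages. The first finds a mixture of members of $\K$ that is calibrated in a weak sense. The second rounds its scores at random, without changing their means. Put $\alpha=\eps/20$. For $0\le a<b\le1$, the \emph{ramp} $r_{a,b}$ equals $1$ on $[0,a]$, equals $0$ on $[b,1]$, and is linear in between.

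\begin{lemma}\label{lem:stage1}
From $O(\alpha^{-2}\log(1/(\alpha\delta)))$ labels, one can find a predictor $F$ with $\bar F\in\K$ such that, with probability $1-\delta/2$,
\[
|\E[y-F]|\le\alpha/2\quad\text{and}\quad|\E[(y-F)r_{a,b}(F)]|\le\alpha/2\ \text{ whenever }b-a\ge\alpha .
\]
\end{lemma}
\begin{proof}
Let $M=\lceil4/\alpha^2\rceil$. The tests are the constants $\pm1$ and the functions $\pm r_{(j-1)/M,\,j/M}$ for $1\le j\le M$. In round $t$, let $\psi_t$ be the average of the tests under the Hedge distribution. Choose $f_t\in\K$ such that
\begin{equation}\label{eq:vi}
\E[(p-f_t)\,\psi_t(f_t)]\le\alpha/8\quad\text{for every }p\in\K .
\end{equation}
This needs no labels. To see that $f_t$ exists, let $\Psi_t(v)=\int_0^v\psi_t$ and maximize $\E[\Psi_t(f)]$ over $f\in\K$. At a maximizer, the left side of~\eqref{eq:vi} is the derivative in a feasible direction, so it is at most zero.

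Now draw one label $(x,y)$ and give each test $\psi$ the gain $(y-f_t(x))\psi(f_t(x))$. After $T$ rounds, let $F=f_t(x)$ for a uniformly random $t$. By convexity, $\bar F\in\K$. Apply~\eqref{eq:vi} with $p=p^*$, and Fact~\ref{fact:hedge} with $\zeta=\alpha/8$. This gives $\E[(y-F)\psi(F)]\le\alpha/4$ for every test.

Finally, let $b-a\ge\alpha$. The linear interpolant of $r_{a,b}$ at the points $j/M$ is a convex combination of tests. It differs from $r_{a,b}$ by at most $1/(M\alpha)\le\alpha/4$.
\end{proof}

A global maximizer is not needed for~\eqref{eq:vi}. If $p$ violates the condition at $f$, move $f$ a fraction $\alpha/(8M)$ of the way to $p$. As $\psi_t$ is $M$-Lipschitz, this raises $\E[\Psi_t(f)]\in[-1,1]$ by at least $\alpha^2/(128M)$. So $\poly(1/\eps)$ linear optimizations over $\K$ suffice in each round.

Given a grid $0=u_0<\dots<u_m=1$, \emph{unbiased rounding} sends $F\in[u_i,u_{i+1}]$ to one of these two endpoints, with mean $F$. Rounding creates a bias of its own at each grid point. We place the points so that this bias cancels the existing one.

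\begin{lemma}\label{lem:grid}
Consider any finitely supported distribution of $(F,y)$ with $|\E[y-F]|\le\alpha$ and $|\E[(y-F)r_{a,b}(F)]|\le\alpha$ whenever $b-a\ge\alpha$. There is a grid with $m\le1+1/(2\sqrt\alpha)$ on which the unbiased rounding $\rho$ of $F$ has $\ECE(\rho)\le15\alpha$.
\end{lemma}
\begin{proof}
Define
\[
J(a,b)=\E\Big[\frac{(F-a)(b-F)}{b-a}\,\one\{a<F<b\}\Big],\qquad
G(a,b)=\E[(y-F)r_{a,b}(F)]+J(a,b).
\]
Let $S_i=\E[(y-\rho)\one\{\rho\le u_i\}]$, so that $\ECE(\rho)=|S_0|+\sum_{i\ge1}|S_i-S_{i-1}|$. Conditioning on $(F,y)$ shows that
\[
S_i=G(u_i,u_{i+1})\ \text{ for }i<m,\qquad S_m=\E[y-F].
\]
Thus each $S_i$ depends on only two adjacent grid points. We also have
\begin{equation}\label{eq:J}
0\le J(a,b)\le\tfrac14(b-a)\Pr[a<F<b].
\end{equation}

Given $u_i$, let $u_{i+1}$ be the least $b\in[u_i+\alpha,1-\alpha]$ with $G(u_i,b)=2\alpha$. If there is none, set $u_{i+1}=1$ and stop. Every interval has length at least $\alpha$, so every interval but the last has $J\ge\alpha$. By~\eqref{eq:J} and Cauchy--Schwarz,
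\[
(m-1)\cdot2\sqrt\alpha\le\sum_i\sqrt{(u_{i+1}-u_i)\Pr[u_i<F<u_{i+1}]}\le1 .
\]

It remains to bound the last interval $[a,1]$. If $1-a<2\alpha$, then $J(a,1)\le\alpha/2$. Otherwise, $G(a,b)$ is continuous in $b$, is at most $5\alpha/4$ at $b=a+\alpha$, and never equals $2\alpha$ on $[a+\alpha,1-\alpha]$. Hence $G(a,1-\alpha)<2\alpha$ and $J(a,1-\alpha)<3\alpha$. The function $J(a,\cdot)$ is $1$-Lipschitz, so $J(a,1)\le4\alpha$. In both cases $|S_{m-1}|\le5\alpha$.

We have shown that $S_i=2\alpha$ for $i\le m-2$, that $|S_{m-1}|\le5\alpha$, and that $|S_m|\le\alpha$. Therefore $\ECE(\rho)\le2\alpha+7\alpha+6\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Obtain $F$ from Lemma~\ref{lem:stage1}. Draw $O((\alpha^{-1/2}+\log(1/\delta))/\alpha^2)$ fresh labels, with an independent score $F$ for each. Unions $U$ of at most $2+1/(2\sqrt\alpha)$ intervals have VC dimension $O(\alpha^{-1/2})$. So with probability $1-\delta/2$, the empirical means of all the functions $\one_U(F)$ and $y\one_U(F)$ are accurate within $\alpha/4$.

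The superlevel sets of $v$, $r_{a,b}(v)$ and $v\,r_{a,b}(v)$ are intervals. Integrating over superlevel sets shows that the empirical distribution satisfies the hypotheses of Lemma~\ref{lem:grid}. Take the grid that the lemma gives for this distribution, and let $\rho$ be the unbiased rounding of $F$. Then $\bar\rho=\bar F\in\K$.

Under either distribution, the calibration error is the maximum of $\E[yP_\sigma(F)-Q_\sigma(F)]$ over signs $\sigma_0,\dots,\sigma_m$. Here $P_\sigma$ and $Q_\sigma$ linearly interpolate the values $\sigma_i$ and $\sigma_iu_i$ on the grid. They take values in $[-1,1]$, and their superlevel sets are unions of at most $m+1$ intervals. Integrating again, the true and empirical errors differ by at most $2\alpha$. So $\ECE(\rho)\le17\alpha\le\eps$.
\end{proof}

\paragraph{Relaxing the assumptions.}
If refinement may be approximate, either of our two assumptions can be weakened.

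\begin{proposition}\label{prop:relax}
Suppose each input takes at most $s$ values. In each setting below, with probability $1-\delta$ one can achieve $\ECE(\rho)\le\eps$, and $D_R(q;\rho)\le\eps$ for every calibrated input $q$.
\begin{enumerate}
\item The distribution of $x$ is unknown. The number of labels is as in Theorem~\ref{thm:labels}, and $\poly(s,\log k,1/\eps,\log(1/\delta))$ unlabeled samples are used.
\item Up to $b\ge1$ unidentified inputs are not calibrated. The number of labels is $O(\eps^{-5/2}+\eps^{-2}(s+\log(b/\delta)))$.
\end{enumerate}
\end{proposition}
\begin{proof}
The second stage uses only labels and preserves means, so we need only change the first. For a calibrated $q$, $D_R(q;f)$ is the maximum over sign functions $\sigma$ of
\[
\E[(q-f)\sigma(q)]=\E[(p^*-f)\sigma(q)].
\]

(1) Within round $t$, run a second copy of Hedge on the at most $k2^s$ functions $\sigma(q)$, with $\zeta=\alpha/8$ and failure probability $O(\delta/T)$. Let $c$ be their current weighted average. Choose $f(x)\in[0,1]$ so that $(y-f(x))(\psi_t(f(x))+c(x))\le0$ for both values of $y$. An endpoint of $[0,1]$ or a root of $\psi_t(\cdot)+c(x)$ has this property. Compute the gains $(q-f)\sigma(q)$ on a fresh unlabeled sample. By Fact~\ref{fact:hedge}, the uniform mixture $f_t$ of these predictors satisfies
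\[
\E[(p^*-f_t)\psi_t(f_t)]+\max_qD_R(q;f_t)\le\alpha/8 .
\]
This replaces~\eqref{eq:vi}. The outer tests are closed under negation, so by Fact~\ref{fact:hedge} the first term has average at least $-\alpha/8$ over $t$. By convexity, $D_R(q;F)\le\alpha/4$.

(2) Take $\K=\{f:\sum_qD_R(q;f)\le b\}$, which contains $p^*$. After round $t$, put every input with $D_R(q;f_t)>\alpha$ on a watch list. The list needs at most $Tb/\alpha$ slots. For each slot and sign pattern, add a test that is zero until the slot is filled by some $q$, and equals $\sigma(q(x))$ afterwards. Condition~\eqref{eq:vi} is met as before, with $\Psi_t$ now depending on $x$. The stated number of labels suffices for Fact~\ref{fact:hedge}.

For a calibrated $q$, the quantity $\E[(p^*-f_t)\sigma(q)]$ is at most $\alpha$ before the round in which $q$ is listed, and at most $1$ in that round. Its sum over later rounds is at most $\alpha T/4$. So $D_R(q;F)\le5\alpha/4+1/T\le\eps$.
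\end{proof}

\section{The labels that merging requires}\label{sec:lower}

In both lower bounds, the learner knows the distribution of $x$ and knows that the inputs are exactly calibrated. It may output a randomized predictor, and it must succeed with probability $2/3$.

\begin{theorem}\label{thm:lowereps}
For all small $\eps$, there are two inputs $z,q$ for which $\Omega(\eps^{-5/2})$ labels are needed to make $\ECE(\rho)$, $D_R(z;\rho)$ and $D_R(q;\rho)$ all at most $\eps$.
\end{theorem}
\begin{proof}
Let $m=\lfloor1/(200\sqrt\eps)\rfloor$, $w=1/(4m)$ and $\theta=40\eps$. Individuals are uniform triples $(i,a,b)$ with $0\le i<m$ and $a,b\in\{\pm1\}$. Put $c_i=3/8+iw$. For hidden signs $\sigma_i$, define
\[
z=c_i+\frac a8,\qquad q=c_i+\frac b8,\qquad s=c_i+\frac{a+b}8,\qquad p^*=s+\theta\sigma_iab .
\]
The score $z$ determines $(i,a)$, and $q$ determines $(i,b)$. Both are calibrated for every $\sigma$. The $3m$ possible values of $s$ are distinct and are spaced $w$ apart.

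Suppose $\rho$ succeeds. Since $s=z+b/8$, we have $|\E[(\rho-y)s]|\le2\eps$. Therefore
\[
\E[(\rho-s)^2]=\E[(\rho-y)(\rho-s)]+\E[(p^*-s)(\rho-s)]\le3\eps+\tfrac12\theta^2+\tfrac12\E[(\rho-s)^2].
\]
For small $\eps$ this gives $\E[(\rho-s)^2]\le7\eps$. As $w^2\ge2500\eps$, it follows that $\Pr[|\rho-s|\ge w/2]\le28/2500$.

Let $I_i=(c_i-w/2,c_i+w/2)$ and $D_i=\E[(\rho-s)\one\{\rho\in I_i\}]$. The numbers $D_i$ can be computed from $\rho$ without labels. Note that $\E[(p^*-s)\one\{s\in I_i\}]=-\theta\sigma_i/(2m)$. In $D_i$, first replace $\rho-s$ by $p^*-s$, and then replace the event $\rho\in I_i$ by $s\in I_i$. This gives
\[
\sum_i\Big|D_i+\frac{\theta\sigma_i}{2m}\Big|\le\ECE(\rho)+2\theta\Pr[|\rho-s|\ge w/2]\le\frac\theta{20}.
\]
So the sign of $-D_i$ equals $\sigma_i$ for all but $m/10$ indices. Allowing for failure, we recover $\sigma$ with at most $0.4m$ errors in expectation.

Changing one sign changes the law of $n$ labels by KL divergence $O(n\theta^2/m)$. By Pinsker's inequality, each coordinate of a uniform $\sigma$ is guessed wrongly with probability at least $\frac12-O(\sqrt{n\theta^2/m})$. Hence $n=\Omega(m/\theta^2)=\Omega(\eps^{-5/2})$.
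\end{proof}

\begin{theorem}\label{thm:lowerk}
For $\eps<1/32$ and $k$ two-valued inputs, $\Omega(k/\log k)$ labels are needed to output a predictor that is $\eps$-close to exact.
\end{theorem}
\begin{proof}
We build many risk functions that share the same calibrated inputs, each of which is the only exact predictor for its own instance.

\emph{The instances.} Take $r$ disjoint copies of the doubling gadget, with $L=\lceil\log_2(8r)\rceil$. Call an individual \emph{auxiliary} if $|\xi(x)|=1$, and \emph{main} otherwise. Probabilities are proportional to a weight $W(x)$, which is $2^L$ for auxiliary individuals and $|\xi(x)|$ for main ones. The main individuals carry at least half of the mass of each copy. For $\sigma\in\{\pm1\}^r$ and $x$ in copy $i$, let
\[
p_\sigma(x)=p_0(x)+\frac{\sigma_i\,\xi(x)}{8W(x)} .
\]
Here $p_0=1/4$ on main individuals. On the auxiliary ones, $p_0$ takes the values $1/2+j/(16r)$ for $j=1,\dots,4r$. The four from each copy are consecutive, with charges in the order $+1,-1,-1,+1$. Finally, perturb $p_0$ generically by less than $1/(64r)$, so that no proper nonempty subset of $\X$ has the same mean as $\X$. For every $\sigma$, the auxiliary risks stay in the same strict order and exceed all main risks.

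The inputs are the predictors $q_S$ for the basis sets of all copies, so $k=r(4L+3)$. Each $S$ and its complement have total charge zero in every copy. So the inputs do not depend on $\sigma$, and each takes two values. Thus $V$ consists of the functions $h$ with $\sum\xi(x)h(x)=0$ on every copy.

\emph{Uniqueness.} Fix $\sigma$ and put $h=p_\sigma$ on main individuals. Assign increasing values above $1$ to the auxiliary individuals, in the order of their risks. If those of one copy receive $h_1<h_2<h_3<h_4$, they contribute $(h_4-h_3)-(h_2-h_1)$ to its sum. This can be any real number, so we can make every sum zero. Then $h\in V$, and $p_\sigma$ is a nondecreasing function of $h$. By Lemma~\ref{lem:unique}, $p_\sigma$ is the only exact predictor.

\emph{The bound.} Draw $\sigma$ uniformly. With at most $r/2$ labels, at least $r/2$ copies are unseen. Flipping all of their signs leaves the likelihood of the data unchanged. It moves $p_\sigma$ by at least $\frac r2\cdot\frac1{2r}\cdot\frac14=\frac1{16}$ in average distance. No output is within $\eps$ of both functions, so the learner succeeds with probability at most $1/2$. Since $r=\Omega(k/\log k)$, the theorem follows. Other values of $k$ are handled by repeating inputs.
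\end{proof}

\section{Discussion}\label{sec:disc}

The cost of merging depends on where error is allowed. If it is allowed in calibration, the number of labels does not grow with the number of inputs. If the output must lie near a predictor with no error at all, the number of labels is linear up to a logarithm, and polynomial time suffices. Neither guarantee requires estimating every cell of the product partition.

\paragraph{Overlapping subpopulations.}
Suppose the inputs are calibrated on each of several overlapping groups. We can add the intersections of groups and level sets to $\chi$, or to the constraints that define $\K$. The refinement conditions in Theorems~\ref{thm:poly} and~\ref{thm:labels} then hold within every group, at no extra label cost in the latter. Those theorems assert calibration only overall. In Theorem~\ref{thm:linear}, the nearby predictor is exactly calibrated on every group as well. We do not know whether this can be achieved in polynomial time.

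\paragraph{Limitations.}
Our distance to an exact refinement is an average, whereas \texttt{merge} estimates every cell accurately. The output in Theorem~\ref{thm:poly} is deterministic, but the exact predictor near it may be randomized. The output in Theorem~\ref{thm:labels} is randomized, and its linear optimizations have one variable per individual. We have not optimized the polynomial in Theorem~\ref{thm:poly}, and that algorithm uses more than linearly many labels. It remains open whether polynomial time and $\widetilde O(d)$ labels can be achieved together.

\end{document}
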